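# THE SWITCHING FRONT OF A PARABOLIC BOTTLENECK PROBLEM IN A LONG ROD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The heat equation with constant coefficients is controlled on the boundary of a rod of length $2L$ under the constraint $0\le u\le c+y$. The objective is a localized linear functional of the final state which rewards a middle zone, penalizes both sides of it, and has positive weighted mean. We locate the set where the Lagrange multiplier is positive. At time $T-\tau$, for large $\tau$ and $L$ and away from the ends of the rod, its edge lies at
$$2\kappa\tau\log\tau+C_*\tau+\tfrac32\alpha(\tau/\kappa)^{1/3}+O(\log^2\tau).$$
Here $\kappa^2$ is a difference of two Robin eigenvalues and $-\alpha$ is the largest zero of the Airy function. If $c>0$ and $T\ge L$, every optimal control equals the largest feasible control except in a final phase of length asymptotic to $L/(2\kappa\log L)$.

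## 1 INTRODUCTION

We consider the problem
$$\max\int_\Omega f\,y(T)\tag{P}$$
for the state equation
$$y_t-\Delta y+dy=0\ \text{ in }\Omega\times(0,T),\qquad \partial_\nu y+by=u\ \text{ on }\Sigma,\qquad y(0)=0,$$
under the bottleneck constraint
$$0\le u\le c+y\quad\text{a.e. on }\Sigma=\partial\Omega\times(0,T).$$
The coefficients $b,d$ are real constants, and $c\in L^\infty(\Sigma)$ is nonnegative.

Bergounioux and Tröltzsch [1] obtained a bounded Lagrange multiplier $\bar\mu$ for (P) from a fixed point equation that does not contain $c$. They also showed that there is a largest feasible control $u_c$, which keeps the upper constraint active everywhere. Later work, such as [2], [3], [4], treats existence and regularity of multipliers in more general problems. We ask instead where $\bar\mu$ is positive, and for how long $u_c$ is optimal.

We answer these questions for a long rod. Let $\omega\subset\mathbb R^{N-1}$, $N\ge2$, be a bounded smooth domain, and write points as $(x,x')\in\mathbb R\times\mathbb R^{N-1}$. The bounded smooth domain $\Omega=\Omega_L$ consists of $(-L,L)\times\omega$ and translates of two fixed end pieces, which lie in $\{|x|\ge L\}$. Let $\lambda_0>\lambda_1$ be the lowest eigenvalues of $-\Delta$ in $\omega$ under the conditions $\partial_\nu\phi+b\phi=0$ and $\partial_\nu\phi+b\phi=\phi$, respectively. Let $\phi_0,\phi_1$ be the positive eigenfunctions, and put
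$$\kappa=\sqrt{\lambda_0-\lambda_1}.$$
The function $f$ is bounded, independent of $L$, and vanishes for $|x|>\rho$. We assume throughout:

**(A1)** For some $\rho_0\in(0,\rho)$ we have $f\le0$ for $|x|>\rho_0$, and $f$ is nontrivial on both $\{x>\rho_0\}$ and $\{x<-\rho_0\}$.

**(A2)** $\int f\phi_1>0$. For $b=1$ this means $\int f>0$.

Thus a target is to be heated while its neighbourhood stays cool. Under the box constraint $0\le u\le c$, the heated zone at time $T-\tau$ has length $O(\tau)$. Under the bottleneck constraint its length turns out to be of order $\tau\log\tau$. Theorem 5.1 gives three terms of the position of its edge, and the time at which the optimal control leaves $u_c$.

This edge is the zero set of a solution of the heat equation with the boundary condition $\partial_\nu p+bp=p^+$. For the linear heat equation with well localized data, zeros move at most linearly in time; see Mizoguchi [5] and the expansions of Ishii [6]. Accelerating fronts are known to result from slowly decaying data [7] or unbounded diffusivity [8]. In our problem the data have compact support and the coefficients are constant. We know of no earlier $\tau\log\tau$ law in this situation.

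Several tools come from the theory of Fisher–KPP fronts. Comparison with a moving Dirichlet boundary is used in [9], and the sine profile of Lemma 4.2 is that of a front with cut-off [10]. Corrections of order $t^{1/3}$ were found by Fang and Zeitouni [11] and by Nolen, Roquejoffre and Ryzhik [12]; Maillard and Zeitouni [13] identified the Airy constant. In those papers the front is bent by prescribed time-dependent coefficients. Here its path is unknown already at order $\tau$, and has to be determined together with the correction.

## 2 THE DUAL STATE

Let $p$ solve, in the remaining time $\tau=T-t$,
$$p_\tau=\Delta p-dp,\qquad \partial_\nu p+bp=p^+,\qquad p(0)=f.\tag{2.1}$$
On the boundary this is a weakly singular Volterra equation, which is solved by contraction as in [1, Lemma 2.2]. The multiplier found there is $\bar\mu(t)=p^+(T-t)$. For $\tau>0$, $p$ is a classical solution, $C^1$ in space up to the boundary. It depends on neither $c$ nor $T$. The following is the complementary slackness of [1].

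**Lemma 2.1** *A feasible control is optimal if and only if $u=c+y$ a.e. where $p(T-t)>0$, and $u=0$ a.e. where $p(T-t)<0$.*

Proof: Green's formula gives
$$\int_\Omega fy(T)=\int_\Sigma(pu-p^+y)=\int_\Sigma cp^+-\int_\Sigma p^+(c+y-u)-\int_\Sigma p^-u .$$
The last two integrals are nonnegative. They vanish for the solution of $u=1_{\{p>0\}}(c+y)$, which is feasible by the Neumann series. ∎

We multiply $p$ by $e^{(d+\lambda_0)\tau}$, multiply all lengths by $\kappa$, and from now on write $t=\kappa^2\tau$. Keeping the names $p,f,\omega,b,L,\rho,\rho_0$ for the rescaled objects, we obtain
$$p_t=\Delta p+\lambda p,\qquad\partial_\nu p+bp=\gamma p^+,\qquad p(0)=f,\tag{2.2}$$
with $\gamma=1/\kappa$ and $\lambda=\lambda_0/\kappa^2$. The eigenfunctions now satisfy
$$(\Delta_{x'}+\lambda)\phi_j=j\phi_j,\qquad \partial_\nu\phi_j+b\phi_j=j\gamma\phi_j\qquad(j=0,1).$$
We normalize them by $0<\phi_1\le\phi_0\le1$, and enlarge $\rho$ so that $\rho\ge1$. The letters $K$ and $k$ denote large and small positive constants that may change from line to line. Constants with an index stay fixed.

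Until Section 5, $p$ is the solution of (2.2) in the *infinite* rod $\mathbb R\times\omega$, bounded on bounded time intervals. Let $S_j$ be the semigroup obtained when $p^+$ is replaced by $jp$, and put $g_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. The Robin heat kernels of $\omega$ are continuous and strictly positive on $\bar\omega\times\bar\omega$. Separation of variables therefore gives, up to constant factors,
$$S_j(t)w\asymp e^{jt}\,g_t*\int_\omega w\,dx'\qquad(w\ge0,\ t\ge1).\tag{2.3}$$
Since $p^+\ge jp$, we have $p(t+s)\ge S_j(s)p(t)$. In particular $q=p+S_0(t)f^-\ge0$. From $0\le p^+\le q$ we get
$$S_0(s)q(t)\le q(t+s)\le S_1(s)q(t).\tag{2.4}$$
We shall measure $p$ against the heat flow of the penalty:
$$h(\cdot,t)=g_t*\int_\omega f^-dx',\qquad P=p/h .$$

**Lemma 2.2** *There are $k_0,\delta_0>0$ such that*
$$-K\le P\le Ke^{\,t-\delta_0|x|/t}-3k_0\qquad(t\ge1).$$
*Moreover, $\min_{x'}P(0,x',t)\to\infty$ as $t\to\infty$.*

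Proof: By (2.4), $-S_0f^-\le p\le S_1f^+-S_0f^-$, and $S_0f^-\asymp h$ by (2.3). Choose $\delta_0$ so that $f^-$ is nontrivial beyond both points $\pm(\rho_0+2\delta_0)$. If $x\ge0$, $|\xi|\le\rho_0$ and $\rho_0+2\delta_0\le\xi_1\le\rho$, then
$$g_t(x-\xi)\le Ke^{-\delta_0x/t}g_t(x-\xi_1).$$
Hence $S_1f^+\le Ke^{t-\delta_0x/t}h$. The case $x\le0$ is symmetric.

Finally, $p\ge S_1(t)f$, and $e^{-t}\sqrt{4\pi t}\,S_1(t)f(0,x')$ converges uniformly to $\phi_1(x')\int f\phi_1/\int_\omega\phi_1^2>0$. Since $\sqrt t\,h(0,t)$ is bounded, the last claim follows. ∎

**Lemma 2.3** *Let $t_0\ge1$ and $m=\max_{x'}P(x_0,x',t_0)\ge0$. Then $\min_{x'}P(x_0,x',t_0)\ge km-K$. For $s\ge1$, $t=t_0+s$ and $\eta=x-x_0t/t_0$,*
$$P(x,x',t)\ge e^s\big(k\,m\,s^{-1/2}e^{-\eta^2/3}-K\big)\phi_1 .\tag{2.5}$$

Proof: Put $w=\int_\omega q(t_0-1)\,dx'$. By (2.3) and (2.4), $q(t_0)\asymp g_1*w$. This gives the first claim, and also $(g_1*w)(x_0)\ge km\,h(x_0,t_0)$. Since $g_2(x-\xi)\ge k\,g_1(x-x_0)g_1(x_0-\xi)$ and $q(t_0+1)\ge k\,g_2*w$, we obtain
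$$p(t_0+1)\ge\big(km\,h(x_0,t_0)g_1(x-x_0)-Kh(x,t_0+1)\big)\phi_1 .$$
Applying $S_1(s-1)$ yields
$$p(t)\ge e^{s-1}\big(km\,h(x_0,t_0)g_s(x-x_0)-Kh(x,t)\big)\phi_1 .$$
For $|\xi|\le\rho$ we have
$$\frac{g_{t_0}(x_0-\xi)\,g_s(x-x_0)}{g_t(x-\xi)}=\Big(\frac{t}{4\pi st_0}\Big)^{1/2}\exp\Big(-\frac{t_0}{4st}\Big(\eta+\frac{\xi s}{t_0}\Big)^2\Big)\ge ks^{-1/2}e^{-\eta^2/3}.$$
Thus $h(x_0,t_0)g_s(x-x_0)\ge ks^{-1/2}e^{-\eta^2/3}h(x,t)$, and (2.5) follows. ∎

Choose first $s_0\ge1$ and then $M$ so large that $m\ge M$ implies both
$$\min_{x'}P(x_0,x',t_0)\ge1\qquad\text{and}\qquad P(x,x',t_0+s)\ge2m\quad(s_0\le s\le2s_0,\ |\eta|\le1).$$
We call $(x,t)$ a **seed** if $t\ge1$ and $\max_{x'}P(x,x',t)\ge M$.

**Corollary 2.1** *Let $(x_0,t_0)$ be a seed with $t_0\ge2s_0$. If*
$$t\ge t_0+s_0\quad\text{and}\quad\Big|\frac xt-\frac{x_0}{t_0}\Big|\le\frac1{4s_0}\log\frac t{t_0},$$
*then $P(x,\cdot,t)\ge2^{(t-t_0)/2s_0}M$. In particular, $(x,t)$ is a seed.*

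Proof: Divide $[t_0,t]$ into steps with lengths in $[s_0,2s_0]$. A step from $t'$ to $t''$ doubles the lower bound and allows $x/t$ to change by $1/t''\ge(4s_0)^{-1}\log(t''/t')$. ∎

## 3 COMPARISON FUNCTIONS

We have $-2h_x/h=(x-\bar x)/t$, where $\bar x=\bar x(x,t)$ is an average of points of $[-\rho,\rho]$. Hence
$$\mathcal LP=(\Delta_{x'}+\lambda)P,\qquad\partial_\nu P+bP=\gamma P^+,\qquad\mathcal L=\partial_t+\frac{x-\bar x}t\,\partial_x-\partial_x^2 .$$
For a scalar function $v(x,t)$ put $[v]=v^+\phi_1-v^-\phi_0$.

**Lemma 3.1** (Comparison principle) *Consider a region $t'\le t\le t''$, $x\in I(t)$, where $t'\ge1$ and $I(t)$ is $\mathbb R$ or a closed half-line with a continuously moving end point. Its parabolic boundary consists of the initial section and the end points.*

*(i) Let $v$ be continuous and bounded below. Suppose that $v$ is either positive and smooth, or positive to the left and negative to the right of a curve $x=Y(t)$, smooth on each side, with $v_x(Y-)>v_x(Y+)$. If $\mathcal Lv\ge v^+$ where $v\ne0$, and $P\le[v]$ on the parabolic boundary, then $P\le[v]$ in the region.*

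*(ii) Let $v$ be smooth and bounded above, with $\mathcal Lv\le v$. If $P\ge v\phi_1$ on the parabolic boundary, then $P\ge v\phi_1$ in the region.*

Proof: Put $w=p-h[v]$ in case (i) and $w=hv\phi_1-p$ in case (ii). Away from the curve, $w_t\le\Delta w+\lambda w$, and $\partial_\nu w+bw\le\gamma w$ where $w>0$. By Lemma 2.2, $w^+\to0$ as $|x|\to\infty$.

Take a smooth $\psi(x')>0$ with $\partial_\nu\psi+b\psi=2\gamma\psi$. If $w$ is positive somewhere, then $e^{-Kt}w/\psi$ attains a positive maximum. This cannot happen on the curve: there $w_x$ jumps upwards, since $\phi_1\le\phi_0$. It cannot happen for $x'\in\partial\omega$, where the normal derivative would be negative. For large $K$, the differential inequality excludes all other points. ∎

Let $-\alpha=-2.338\ldots$ be the largest zero of $\mathrm{Ai}$. For $C\in\mathbb R$ put
$$X_C(t)=2t\log t+Ct+\tfrac32\alpha t^{1/3},\qquad\sigma(t)=1-\tfrac\alpha2t^{-2/3}.$$
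Then $\dot X_C-X_C/t=2\sigma$. Thus $X_C$ outruns the rays $x/t=\text{const}$ at a speed close to the Fisher–KPP speed $2$; this is the origin of the term $2t\log t$. In the variable $z=Y(t)-x$,
$$\mathcal L=\partial_t-\partial_z^2+\Big(\dot Y-\frac Yt+\frac{z+\bar x}t\Big)\partial_z .\tag{3.1}$$
For $Y=X_C+r(t)$, the coefficient of $\partial_z$ equals
$$2\sigma+\frac zt+\beta,\qquad \beta=\dot r+\frac{\bar x-r}t .$$

The function $A(\zeta)=\mathrm{Ai}(\zeta-\alpha)/\mathrm{Ai}'(-\alpha)$ satisfies $A''=(\zeta-\alpha)A$, $A(0)=0$ and $A'(0)=1$. By the standard asymptotics of $\mathrm{Ai}$,
$$0<A\le K\zeta,\qquad-\sqrt\zeta-K\le A'/A\le K/\zeta\qquad(\zeta>0).\tag{3.2}$$
Given a function $\theta(t)$, define
$$V_\theta(z,t)=t^{1/3}A(\zeta)\exp\Big(\sigma z+\Big(\frac1t-\theta\Big)\frac{z^2}4\Big),\qquad\zeta=zt^{-1/3}\ge0 .$$
Its logarithmic derivative is
$$\frac{\partial_zV_\theta}{V_\theta}=\sigma+\Big(\frac1t-\theta\Big)\frac z2+t^{-1/3}\frac{A'}A .\tag{3.3}$$
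We use the identities
$$\Big(\frac{A'}A\Big)'=\zeta-\alpha-\Big(\frac{A'}A\Big)^2,\qquad \dot\sigma+\frac\sigma t=\frac1t-\frac\alpha6t^{-5/3},\qquad \sigma^2=1-\alpha t^{-2/3}+\frac{\alpha^2}4t^{-4/3}.$$
For $Y=X_C+r$ they give
$$\frac{\mathcal LV_\theta-V_\theta}{V_\theta}=\Big(\theta-\frac1{3t}\Big)\Big(\frac12+\frac{\zeta A'}A\Big)-\frac{\dot\theta+\theta^2}4z^2+t^{-4/3}\Big(\frac{\alpha^2}4-\frac{\alpha\zeta}6\Big)+\beta\,\frac{\partial_zV_\theta}{V_\theta}.\tag{3.4}$$
Write $V=V_{1/(3t)}$, and put $U(z,t)=(1+1/t)(e^z-1)$ for $z\le0$.

**Lemma 3.2** *The following hold for large $t$.*

*(i) $V(1,t)\ge1$, $V_z(0,t)=1$, and $V_z\ge V/5$. For $z\ge1$, $V_z\le(K+z/t)V$.*

*(ii) If $Y=X_C+r$, then $\mathcal LV-V\ge\dfrac{z^2}{36t^2}V+\beta V_z$.*

*(iii) If $\dot Y-(Y+\rho)/t\ge3/2$, then $\mathcal LU\ge0$.*

Proof: Part (i) follows from (3.2) and (3.3), because $z/(3t)-\sqrt{z/t}\ge-3/4$.

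For $\theta=1/(3t)$, the first three terms of (3.4) add up to
$$t^{-4/3}\Big(\frac{\alpha^2}4-\frac{\alpha\zeta}6+\frac{\zeta^2}{18}\Big)=t^{-4/3}\Big(\frac\alpha2-\frac\zeta6\Big)^2+\frac{z^2}{36t^2}.$$
This is (ii).

In (iii), formula (3.1) gives
$$\mathcal LU\ge t^{-2}(1-e^z)+(1+1/t)e^z\big(\tfrac12+z/t\big).$$
Both terms are nonnegative for $z\ge-t/2$. For $z<-t/2$ their sum is at least $t^{-2}/2-e^{-t/2}$. ∎

Let $\bar V=V$ for $z\ge0$ and $\bar V=U$ for $z\le0$. This function increases with $z$.

**Corollary 3.1** *If the inequality*
$$P\le k_0\big[\bar V(X_C(t)-\rho-x,t)\big]$$
*holds at a sufficiently large time $t_0$, then it holds for all $t\ge t_0$. At any given large time it holds for some $C$.*

Proof: For $r=-\rho$ we have $\beta\ge0$, so Lemmas 3.2 and 3.1(i) apply. At a fixed time, $P$ is bounded above, and $P\le-2k_0$ for large $x$. Since $\bar V\ge-2$ and $\bar V\to\infty$ as $z\to\infty$, a large $C$ will do. ∎

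## 4 THE FRONT IN THE INFINITE ROD

Every point lies on exactly one of the curves $X_C$, namely the one with parameter
$$\Lambda(x,t)=\frac{x-X_0(t)}t .$$
We first show that the parameter reached by a seed is almost preserved.

**Lemma 4.1** *There is $K_1$ with the following property. If $(x_0,t_0)$ is a seed and $t_0$ is large, then for every $t\ge2t_0$ there is a seed $(x,t)$ with*
$$\Lambda(x,t)\ge\Lambda(x_0,t_0)-K_1\frac{\log t_0}{t_0}.$$

Proof: It suffices to treat $2t_0\le t\le4t_0$. The general case follows by iteration, since $\sum_j\log(2^jt_0)/(2^jt_0)\le K\log t_0/t_0$.

Let $n$ be a constant, to be fixed below independently of the seed. By Corollary 2.1, $P(\hat x,\cdot,\hat t)\ge t_0^{n+1}$ at $\hat t=t_0+K\log t_0$, $\hat x=x_0\hat t/t_0$. Since $(X_0/t)'=2\sigma/t\le2/t$, we have
$$C:=\Lambda(\hat x,\hat t)\ge\Lambda(x_0,t_0)-K\log t_0/t_0 .$$

Take $Y=X_C+\rho$, so that $-2\rho/t\le\beta\le0$. For $t\ge\hat t+1$ put $\theta=2/(t-\hat t)$. By (3.2), (3.3) and $z/(2t)-\sqrt{z/t}\ge-1/2$, we have $\partial_zV_\theta/V_\theta\ge-\theta z/2$. Therefore
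$$\beta\,\frac{\partial_zV_\theta}{V_\theta}\le\frac{\rho\theta z}t\le\frac{\theta^2z^2}8+\frac{2\rho^2}{t^2}.$$
Now $\dot\theta+\theta^2=\theta^2/2$, $\theta\ge2/t$, and $\zeta A'/A\le K$. Hence (3.4) yields $\mathcal LV_\theta-V_\theta\le K\theta V_\theta$. With $n=2K$, the function $W=(t-\hat t)^{-n}V_\theta$ satisfies $\mathcal LW\le W$. It is bounded and vanishes at $z=0$.

At $t=\hat t+1$ we have $W\le Ke^{-2z^2/5}$. At this time $\eta=x-\hat xt/\hat t$ satisfies $|z+\eta|\le\rho+4$, so $W\le Ke^{-\eta^2/3}$. By (2.5) with $s=1$ and by Lemma 2.2,
$$P\ge\big(k\,t_0^{n+1}W-K\big)\phi_1$$
on the parabolic boundary of the region $z\ge0$, $\hat t+1\le t\le4t_0$.

To absorb the constant, put
$$\tilde W=V(\tilde Y-x,t),\qquad\tilde Y=X_{C+(2\rho+1)/t_0}-\rho .$$
Then $1\le\tilde Y-Y\le8\rho+4$. By Lemma 3.2, $\tilde W\ge1$ and $\mathcal L\tilde W\ge\tilde W$ in the region. Lemma 3.1(ii) now gives
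$$P\ge\big(k\,t_0^{n+1}W-K\tilde W\big)\phi_1$$
throughout the region. At $z=1$ and $2t_0\le t\le4t_0$ we have $W\ge kt_0^{-n}$ and $\tilde W\le K$. Hence $(X_C(t)+\rho-1,t)$ is a seed if $t_0$ is large. Its parameter is at least $C$. ∎

Fix $t_1\ge2s_0$ so large that Lemma 3.2, Corollary 3.1 and Lemma 4.1 apply from $t_1$ on, and that $(0,t_1)$ is a seed. The next lemma is a converse: a curve that the seeds have not crossed for a long time can hardly be crossed later.

**Lemma 4.2** *Let $J$ be a bounded interval. There are $D,K,t_2$ with the following property. Let $C\in J$ and $t_0\ge t_2$. Suppose that no seed satisfies $t_1\le t\le t_0$ and $x>X_C(t)+K_1\log t$. Put $Y_1=X_C+K_1\log t+D$. Then:*

*(i) $P\le k_0U(Y_1-x,t)\phi_0$ for $x\ge Y_1(t)$, $t_2\le t\le t_0$;*

*(ii) every seed with $t\ge t_0$ satisfies $\Lambda(x,t)\le C+K\log^2t_0/t_0$.*

Proof: (i) Choose $\varepsilon\in(0,\frac12)$ with $M\varepsilon\le k_0\min\phi_1$. Put $\sigma_0=\sqrt{1-\varepsilon^2}$ and $D=\pi/(2\varepsilon)$. Define
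$$\Phi=\varepsilon^{-1}e^{\sigma_0z}\sin\varepsilon z\quad(0\le z\le D),\qquad\Phi=U\quad(z\le0).$$
On $[0,D]$ we have $\Phi''-2\sigma_0\Phi'+\Phi=0$, $\Phi'\ge0$, $\Phi'(0)=1$ and $k_0\Phi(D)\phi_1\ge M$. By (3.1) and Lemma 3.2(iii), $\mathcal L\Phi\ge\Phi^+$ for $z\neq0$ whenever
$$\dot Y-(Y+\rho)/t\ge2\sigma_0 .$$
This condition holds for $Y_1$ and for $Y_2=(1+\sigma_0)t\log t+C_2t$, from some time $t'\ge t_1$ on. We can take $t'$ independent of $C$ and $C_2$, and so large that $(Y_1-Y_2)/t$ increases for $t\ge t'$.

Choose $C_2$ so that $P\le-2k_0$ for $t=t'$, $x\ge Y_2(t')-D$. Put $Y=\max\{Y_1,Y_2\}$. On $x=Y-D$ we have $P\le M$ by hypothesis. Apply Lemma 3.1(i) in $x\ge Y-D$, $t'\le t\le t_0$, before and after the possible crossing of $Y_1$ and $Y_2$. This gives $P\le k_0[\Phi(Y-x,t)]$. Since $\sigma_0<1$, there is $t_2$ such that $Y=Y_1$ for all $t\ge t_2$ and $C\in J$. This proves (i).

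(ii) In the region $x\le Y_1$, $t_2\le t\le t_0$, use $z=Y_1+1-x\ge1$. Then $\beta\ge-K\log t/t$, and Lemma 3.2 gives
$$\frac{\mathcal LV-V}V\ge\frac{z^2}{36t^2}-\frac{K\log t}t\Big(K+\frac zt\Big)\ge-\frac{K_2\log t}t .$$
So $v=K_3e^{K_2\log^2t}V$ satisfies $\mathcal Lv\ge v$. By (i), $P\le0$ on $x=Y_1$. At time $t_2$, $P$ is bounded and $V\ge1$. For large $K_3$, Lemma 3.1(i) therefore yields $P\le v\phi_1$ in the region.

Since $V_z\ge V/5$, the factor in front of $V$ can be replaced by a shift. Together with (i), we obtain
$$P(x,x',t_0)\le k_0\big[\bar V\big(Y_1(t_0)+K\log^2t_0-x,\ t_0\big)\big]\qquad\text{for all }x .$$
Now apply Corollary 3.1, with $C$ increased by $O(\log^2t_0/t_0)$. ∎

**Theorem 4.1** *There are $C_*\in\mathbb R$ and $k,K>0$ such that, for all large $t$ and all $x'\in\bar\omega$,*
$$P\ge1\quad\text{if }0\le x\le X_{C_*}(t)-K\log^2t,\qquad P\le-k\quad\text{if }x\ge X_{C_*}(t)+K\log t .$$
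*The mirror statement holds for $x\le0$, with a possibly different constant $C_*$.*

Proof: For $s\ge t_1$ define
$$C(s)=\sup\Big\{\Lambda(x,t)-K_1\frac{\log t}t:\ (x,t)\text{ is a seed},\ t_1\le t\le s\Big\}.$$
This function is nondecreasing, and it is bounded by Corollary 3.1. Let $C_*$ be its limit, and put $J=[C(t_1),C_*]$. Lemma 4.2(i) with $C=C_*$ gives the second assertion.

Lemma 4.2(ii) with $C=C(s)$ and $t_0=s$ gives $C_*\le C(s)+K\log^2s/s$ for large $s$. By Lemma 4.1, at each large time $s$ there is a seed with $\Lambda\ge C(s/2)-1/s$. Put $\Xi(s)=X_{C_*}(s)/s$. It follows that, for all $s\ge t_3$, there is a seed $(x_s,s)$ with
$$|x_s/s-\Xi(s)|\le K_4\log^2s/s .\tag{4.1}$$
We take $t_3\ge t_1$ so large that for $s\ge t_3$ the right side is at most $(\log2)/(4s_0)$, and $1/s\le\Xi'(s)\le2/s$.

It remains to fill the space behind these seeds. Let $t$ be large and
$$0\le x/t\le\Xi(t)-16s_0K_4\log^2t/t .$$
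If $x/t\le\Xi(t_3)$, Corollary 2.1 applied to $(0,t_1)$ shows that $(x,t)$ is a seed. Otherwise $x/t=\Xi(s)$ for some $s\in(t_3,t)$, and
$$\log(t/s)\ge8s_0K_4\log^2t/t .$$
Both for $s\ge t/2$ and for $s\le t/2$ we then have $t-s\ge s_0$, and the right side of (4.1) is at most $(4s_0)^{-1}\log(t/s)$. Corollary 2.1, applied to $(x_s,s)$, shows again that $(x,t)$ is a seed. At a seed, $P\ge1$ for all $x'$.

The assumptions are invariant under $x\mapsto-x$, which gives the mirror statement. ∎

## 5 STRUCTURE OF THE OPTIMAL CONTROL

Let $p_L$ solve (2.2) in $\Omega_L$, and put $L_1=L-1>\rho$. The constants below do not depend on $L$.

**Lemma 5.1** *On $\bar\Omega_L$,*
$$|p_L|\le K\exp\Big(Kt-\frac{(\min\{|x|,L_1\}-\rho)_+^2}{4t}\Big).\tag{5.1}$$
*For every $\delta\in(0,1)$ there is $k_\delta>0$ such that $(p_L-p)/h\to0$ as $L\to\infty$, uniformly for $|x|\le(1-\delta)L$ and $1\le t\le k_\delta L$.*

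Proof: Since the end pieces are fixed, there are smooth functions $\psi_L$ on $\bar\Omega_L$ with
$$k\le\psi_L\le K,\qquad|\Delta\psi_L|\le K,\qquad\partial_\nu\psi_L+b\psi_L=\gamma\psi_L,\qquad\psi_L=\phi_1\ \text{ for }|x|\le L_1 .$$
Each of $p_L$, $p$ and $p_L-p$ satisfies a linear condition $\partial_\nu w+bw=mw$ with $0\le m\le\gamma$. For $\xi\ge0$, the function
$$e^{(\xi^2+K)t}\cosh\big(\xi(L_1-|x|)_+\big)\psi_L$$
is a weak supersolution of every such problem; its kink at $x=0$ is concave. Comparison gives
$$|p_L|\le K\exp\big((\xi^2+K)t-\xi(\min\{|x|,L_1\}-\rho)\big).$$
The same bound holds for $p$, with $\phi_1$ in place of $\psi_L$. Minimizing over $\xi$ proves (5.1).

In $|x|\le L_1$, compare $\pm(p_L-p)$ with
$$Ke^{(\xi^2+K)t-\xi(L_1-\rho)}\,\frac{\cosh\xi x}{\cosh\xi L_1}\,\phi_1 .$$
Minimizing again yields $|p_L-p|\le K\exp\big(Kt-(2L_1-\rho-|x|)^2/4t\big)$. On the other hand,
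$$h\ge kt^{-1/2}e^{-(|x|+\rho)^2/4t}.\tag{5.2}$$
For $t\ge1$ we conclude that
$$|p_L-p|/h\le K\exp\big(Kt-L_1(L_1-\rho-|x|)/t\big),$$
and the second claim follows. ∎

**Lemma 5.2** *Let $\ell=L/(2\log L)$ and $\varepsilon\in(0,1)$. If $L$ is large, then $p_L>0$ on $\bar\Omega_L$ for all $t\ge(1+2\varepsilon)\ell$.*

Proof: Put $\delta=\varepsilon/5$, $L'=(1-\delta)L$ and $t'=(1+\varepsilon)\ell$. Here $K$ may depend on $\varepsilon$. Let $S$ be the semigroup in $\Omega_L$ with the condition $\partial_\nu w+bw=0$. Then $p_L(t+s)\ge S(s)p_L(t)$, and $S(s)1\le Ke^{Ks}$.

Since $X_C(\ell)\sim L$, Theorem 4.1 and Lemma 5.1 give $p_L\ge h/2$ for $|x|\le L'$ at the times $\ell$ and $t'$. By (5.1), $p_L(\ell)\ge-e^{-L'^2/4\ell+KL}$ everywhere. We carry this bound to time $t'$ by $S$ and use (5.2):
$$p_L(t')\ge e^{-L'^2/4t'-KL}\,1_{\{|x|\le L'\}}-e^{-L'^2/4\ell+KL}.\tag{5.3}$$

Next we claim that
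$$S(\varepsilon\ell)1_{\{|x|\le L'\}}\ge e^{-\delta^2L^2/(\varepsilon\ell)-KL}\quad\text{on }\bar\Omega_L .\tag{5.4}$$
The function
$$e^{-v\zeta/2-(v^2/4+\pi^2)s}\sin(\pi\zeta)\,\phi_0,\qquad\zeta=x-x_0-vs\in[0,1],$$
solves the linear problem on a moving unit interval and vanishes at its ends. Starting inside $[-L',L']$, the centre of this interval can reach any point of $[-L_1,L_1]$ at time $s=\varepsilon\ell-1$, with $|v|s\le\delta L$. Comparison gives the bound in (5.4) at that time for $|x|\le L_1$.

One further unit of time suffices, because $S(1)1_{\{|x|\le L_1\}}\ge k$ on $\bar\Omega_L$. For $|x|\le L-2$ this follows from the same comparison with $v=0$. Elsewhere it follows from the strong maximum principle and Hopf's lemma in the fixed domains $\Omega_L\cap\{\pm x>L-3\}$. This proves (5.4).

Apply $S(\varepsilon\ell)$ to (5.3). The positive term dominates for large $L$, since $L^2/\ell=2L\log L$ and
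$$\frac{(1-\delta)^2}4\cdot\frac\varepsilon{1+\varepsilon}>\frac{\delta^2}\varepsilon .$$
So $p_L>0$ at time $(1+2\varepsilon)\ell$, and $S$ preserves positivity afterwards. ∎

We return to the original variables and state the main result.

**Theorem 5.1** *Let (A1) and (A2) hold. There are constants $C_*,K,\tau_0$, independent of $L$, $T$ and $c$, with the following properties. Put*
$$X(\tau)=2\kappa\tau\log\tau+C_*\tau+\tfrac32\alpha(\tau/\kappa)^{1/3}.$$

*(i) For each $\delta\in(0,1)$ there is $L_0$ such that the following holds for all $L\ge L_0$, $T>0$ and $c\ge0$, and for every optimal pair $(\bar u,\bar y)$ of (P). At almost all points $(x,x',T-\tau)\in\Sigma$ with $0\le x\le(1-\delta)L$ and $\tau\ge\tau_0$,*
$$\begin{aligned}&\bar\mu>0\ \text{ and }\ \bar u=c+\bar y&&\text{if }x\le X(\tau)-K\log^2\tau,\\&\bar\mu=0\ \text{ and }\ \bar u=0&&\text{if }x\ge X(\tau)+K\log\tau .\end{aligned}$$
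*The mirror statement holds for $x\le0$, with its own constant $C_*$.*

*(ii) Let $c>0$ a.e. and $T\ge L$. Let $\tau_L$ be the smallest nonnegative number such that $\bar u=u_c$ a.e. on $\partial\Omega\times(0,T-\tau_L)$. Then*
$$\tau_L\sim\frac{L}{2\kappa\log L}\qquad(L\to\infty),$$
*uniformly with respect to $T$, $c$ and the optimal control $\bar u$.*

Proof: We argue in the rescaled variables. For $t\le k_\delta L$, part (i) follows from Theorem 4.1 and Lemmas 5.1 and 2.1. For $t\ge k_\delta L$ and large $L$, we have $X_{C_*}(t)>L$, and $p_L>0$ by Lemma 5.2. So (i) holds for these times too. Undoing the scaling turns $X_{C_*}(\kappa^2\tau)/\kappa$ into $X(\tau)$, with a new constant $C_*$.

For (ii), fix $\varepsilon\in(0,\frac12)$. By Lemmas 5.2 and 2.1, the upper constraint is active everywhere as long as the remaining time exceeds $(1+2\varepsilon)\ell$. The equation $u=c+y$ is of Volterra type, so $\bar u=u_c$ during this period.

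On the other hand, $X_{C_*}((1-2\varepsilon)\ell)\sim(1-2\varepsilon)L$. By (i), $\bar u=0<c\le u_c$ a.e. near $x=(1-\varepsilon)L$ when the remaining time is near $(1-2\varepsilon)\ell$. The final phase therefore has rescaled length $(1+o(1))\ell$. In the original variables this is $(1+o(1))\,\kappa L/(2\kappa^2\log L)$. ∎

**Remark 5.1** The logarithm is caused by the state term in the constraint. For $0\le u\le c$, the switching function solves (2.2) with zero in place of $\gamma p^+$. The proof of Lemma 2.2 then gives $P\le Ke^{-\delta_0|x|/t}-3k_0$, so $P\le-2k_0$ for $|x|\ge Kt$. Lemma 5.1 remains valid. Hence the final phase of the box-constrained problem lasts at least $kL$.

**Remark 5.2** Assumption (A2) was used only to produce a seed at a large time, but some such condition is needed. If $f^+$ is multiplied by a small factor, the proof of Lemma 2.2 gives $p(1)<0$ in the infinite rod, and $p$ then stays negative. Our proof gives no formula for $C_*$, and we do not claim that the logarithmic remainders are optimal.

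## References

[1] M. Bergounioux and F. Tröltzsch, A linear parabolic boundary control problem with mixed control-state constraint.

[2] M. Bergounioux and F. Tröltzsch, Optimal control of semilinear parabolic equations with state-constraints of bottleneck type, ESAIM Control Optim. Calc. Var. 4, 595–608 (1999).

[3] F. Tröltzsch, Regular Lagrange multipliers for control problems with mixed pointwise control-state constraints, SIAM J. Optim. 15 (2005).

[4] E. Casas and F. Tröltzsch, Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers, ESAIM Control Optim. Calc. Var. 27, article 2 (2021).

[5] N. Mizoguchi, Asymptotic behavior of zeros of solutions for parabolic equations, J. Differential Equations 170 (2001).

[6] H. Ishii, Asymptotic profiles of zero points of solutions to the heat equation, arXiv:2109.14559.

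[7] F. Hamel and L. Roques, Fast propagation for KPP equations with slowly decaying initial conditions, J. Differential Equations 249 (2010).

[8] E. Bouin and C. Henderson, Super-linear spreading in local bistable cane toads equations, arXiv:1604.00237.

[9] F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik, A short proof of the logarithmic Bramson correction in Fisher–KPP equations, Netw. Heterog. Media 8 (2013).

[10] É. Brunet and B. Derrida, Shift in the velocity of a front due to a cutoff, Phys. Rev. E 56 (1997).

[11] M. Fang and O. Zeitouni, Slowdown for time inhomogeneous branching Brownian motion, J. Stat. Phys. 149 (2012).

[12] J. Nolen, J.-M. Roquejoffre and L. Ryzhik, Power-like delay in time inhomogeneous Fisher–KPP equations, Comm. Partial Differential Equations 40 (2015).

[13] P. Maillard and O. Zeitouni, Slowdown in branching Brownian motion with inhomogeneous variance, arXiv:1307.3583.
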